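# Market Making without Commitment in Spread Betting Markets with Informed Bettors

Claude

*Autonomous unpublished manuscript*

Birge, Feng, Keskin and Schultz model a market maker who learns the right spread line from anonymous bets, some of them placed by an informed bettor who can bluff. They assume that she commits to her policy, and they suggest that without commitment no perfect Bayesian equilibrium leads the line to the true median. We prove the opposite in their undiscounted, infinite-horizon model, for any finite number $K$ of hypotheses and every sufficiently small commission rate $c$. Every finite-regret outcome of a deterministic committed policy is a limit of equilibrium outcomes. In particular, there is an equilibrium in which the line converges almost surely to the true median and total regret is below $8(\log K)/c$. Other equilibria have arbitrarily large regret, but a small reputation rules out such behavior. For any finite horizon and any commission rate, suppose that the market maker is, with probability $\varepsilon$, an automaton that we specify. Then every Nash equilibrium has Bayesian regret bounded independently of the horizon, and the bound is nearly logarithmic in $1/\varepsilon$.

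*Key words:* spread betting market, market making, commitment, perfect Bayesian equilibrium, reputation, market manipulation, sequential learning

## 1. Introduction

### 1.1. Background and Overview

A bookmaker who does not know the median of an event outcome can infer it from the bets she receives. The inference is risky, because a better informed bettor can move her line with losing bets and then profit from the error. Birge et al. (2021), hereafter BFKS, show that this attack defeats naive Bayesian learning. For two hypotheses, they design an inertial policy that deters bluffing and has regret $O(\log T)$ over $T$ bets.

That guarantee requires the market maker ("she") to follow an announced rule even when she would rather not. BFKS leave the game without commitment open, but they give a reason to expect failure. If the informed bettor ("he") eventually stops betting, a rational market maker should treat later bets as innocent, and he should then return to exploit her. They conclude that commitment power is needed, and offer this as one explanation of why betting markets have bookmakers.

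We take up three questions:

1. Can the line converge to the true median if the market maker cannot commit?
2. How much does the lack of commitment cost her?
3. What can be guaranteed in all equilibria and at all horizons?

### 1.2. Summary of Results and Main Contributions

We allow any finite set of regular outcome distributions with distinct medians. For a small commission and an infinite undiscounted horizon, **commitment has no value**. Take any deterministic policy and any best response to it with finite regret. Some perfect Bayesian equilibrium gives both players nearly the same total payoffs under every hypothesis (Theorem 1). The best equilibria have bounded regret and efficient lines, which improves on the guarantee that BFKS obtain with commitment.

The argument for failure overlooks that quitting depends on the bettor's type. Near the median $m_i$, type $i$ stops betting, but every other type would continue. The market maker therefore does not update as if all bets were innocent. In our equilibria the other types bluff at random. With two hypotheses this is unavoidable in any finite-regret equilibrium with deterministic lines (Theorem 2).

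Theorem 1 selects good equilibria, and its punishments use the open horizon. Theorem 3 has neither limitation and holds for every commission rate, but it adds a probability $\varepsilon$ that the market maker is a specified automaton. Every Nash equilibrium of every finite-horizon game then has Bayesian regret $O\big((J/c)\log(2KJ/c)\big)$, where $J=1+\lfloor\log_2(1/\varepsilon)\rfloor$.

### 1.3. Literature Review

**Learning from strategic customers.** BFKS is the closest work. In repeated sales, a lack of commitment can sharply limit what a seller earns from a patient buyer (Hart and Tirole 1988, Devanur et al. 2019). Recent work on online bookmaking evaluates committed algorithms (Zhu et al. 2024, Bhatt et al. 2025).

**Insider trading.** Models descended from Kyle (1985) and Glosten and Milgrom (1985) set prices by a zero-profit condition. Equilibrium bluffing appears there in Back and Baruch (2004) and Chakraborty and Yılmaz (2004). Ostrovsky (2012) proves information aggregation for separable securities, and Hörner et al. (2018) apply repeated-game methods to competing dealers. Our market maker is a long-lived monopolist facing a long-lived insider.

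**Repeated games and reputation.** We borrow promised values from Abreu et al. (1990), escalating undiscounted punishments from Rubinstein (1979), and slow revelation from Aumann and Maschler (1995). Theorem 3 follows the imitation argument of Fudenberg and Levine (1989). Against a long-lived opponent such bounds can fail (Cripps and Thomas 1997), although they hold under suitable conflicts of interest (Schmidt 1993, Cripps et al. 2005). Those bounds concern average payoffs. Ours concerns total payoffs, and the opponent has private information about them.

**Online learning.** Our policies use the exponential potential of Hanson (2007), the multiplicative update of Cesa-Bianchi et al. (2007), the balancing step of Vovk et al. (2005), and weight refreshing as in Herbster and Warmuth (1998). The bettor's option to quit plays the role of the self-bounding constraint of Zimmert and Seldin (2021).

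## 2. Problem Formulation

### 2.1. Universal Notations

Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. A set is *upward closed* if it contains every vector that dominates one of its members. The entropy of a distribution $p$ is $H(p)=\sum_i p_i\log(1/p_i)$.

### 2.2. Spread Betting Market

There are $K\ge2$ hypotheses, with a prior $p$ of full support. Under hypothesis $i$, the event outcome $X$ has continuous c.d.f. $F_i$ and median $m_i$. The informed bettor knows $i$, which is his *type*.

In period $t$ the market maker posts a line $s_t\in\mathcal S=[s_L,s_H]$, and the informed bettor chooses $a_t\in\{-1,0,+1\}$. If $a_t\neq0$, the bet is $d_t=a_t$. If he waits ($a_t=0$), a myopic bettor draws an independent signal from $F_i$, and bets $d_t=+1$ if it exceeds $s_t$ and $d_t=-1$ otherwise. A bet nets $1-c$ if $d_t(X-s_t)>0$ and $-1$ otherwise, where $c\in(0,1)$. The public history $h_t$ records only the lines and bets through period $t$.

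Define
$$y_i(s)=1-2F_i(s),\qquad \gamma=\frac{c}{2-c},\qquad \varphi_i(s)=\min\{y_i(s)^2,\gamma\}.$$
A myopic bet has mean $y_i(s)$. A bet $d$ has expected payoff $(1-c/2)(d\,y_i(s)-\gamma)$. Unless we say "dollars," we measure money in units of $1-c/2$.

Regret is the shortfall from a clairvoyant who posts $m_i$ and earns $c/2$ dollars per bet. The regret and the informed bettor's profit are therefore
$$\Delta_i(T)=\mathbb E_i\sum_{t\le T}d_t\,y_i(s_t),\qquad V_i(T)=\mathbb E_i\sum_{t\le T}\mathbb I\{a_t\ne0\}\big(a_t\,y_i(s_t)-\gamma\big).$$
Call $k_t=\gamma\,\mathbb I\{a_t\neq0\}+y_i(s_t)^2\,\mathbb I\{a_t=0\}$ the *friction* in period $t$, and let $S_i(T)=\mathbb E_i\sum_{t\le T}k_t$. Then
$$\Delta_i(T)=V_i(T)+S_i(T),\qquad k_t\ge\varphi_i(s_t)\ge\gamma\,y_i(s_t)^2.\tag{2.1}$$
We drop the argument $T$ to denote limits as $T\to\infty$.

### 2.3. Market Maker's Decision Problem

**With commitment.** A *policy* $\pi$ maps bet histories deterministically to lines. A strategy $\xi_i$ is a *best response* if its profit converges to a finite limit $V_i$ and no strategy earns more than $V_i$ in expectation by any date. Since the bettor can stop at any date, this agrees with the criterion of BFKS whenever his attainable profit is finite. Let $\mathcal C$ be the set of vectors $(V_i,\Delta_i)_{i\le K}$ generated by a policy and best responses, with every $\Delta_i$ finite.

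**Without commitment.** The market maker may now post any line at any time.

**DEFINITION 1.** An *equilibrium* consists of a line $\sigma(h)$ for every public history $h$, strategies $\xi_i$ that depend on the public history and the current line, and beliefs $\mu(h)$. Beliefs start at $p$, are unaffected by lines, and follow Bayes' rule whenever possible. At every public history:

1. for every type $i$ and every current line, $\xi_i$ is a best response to $\sigma$ in the continuation;
2. under $\mu(h)$, the expected continuation regret of $\sigma$ converges to a finite limit, and no other strategy, randomized or not, has a smaller limit inferior.

Thus an equilibrium is a perfect Bayesian equilibrium with deterministic lines and finite regret. Let $\mathcal E$ be the set of equilibrium vectors $(V_i,\Delta_i)_{i\le K}$.

### 2.4. Assumptions and Discussions

**ASSUMPTION 1.** *On $\mathcal S$, each $F_i$ has a continuous positive density and takes values in $(0,1)$. The medians are distinct and interior to $\mathcal S$.*

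**ASSUMPTION 2.** *We have $\gamma\le1/16$. The quiet zones $\mathcal Q_i=\{s\in\mathcal S:y_i(s)^2\le\gamma\}$ are pairwise disjoint and contain neither $s_L$ nor $s_H$.*

Assumption 1 is in force throughout and includes the model of BFKS. Assumption 2 holds for all sufficiently small $c$. We impose it in Section 3, except in Proposition 4 and Lemma 3. It is not used in Section 4.

**LEMMA 1.** *(finite friction) Suppose that $S_i<\infty$. Then, under hypothesis $i$:*

*(a) almost surely, the informed bettor bets finitely often and $s_t\to m_i$;*

*(b) any process with a constant initial value and increments $-d_t\,y_i(s_t)+e_t$, where $|e_t|\le y_i(s_t)^2$, converges in $L^1$.*

*Proof.* Part (a) follows from $\sum_tk_t<\infty$ and (2.1). For (b), condition on the past, $s_t$ and $a_t$. The absolute mean and the variance of $d_t\,y_i(s_t)$ are at most $k_t/\gamma$, and so is $|e_t|$. The process is therefore an $L^2$-bounded martingale plus a series that converges absolutely in $L^1$. ∎

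## 3. Dispensing with Commitment

### 3.1. Performance of Equilibria

**THEOREM 1.** *Under Assumptions 1 and 2, for every prior of full support, we have the following:*

*(T1:1) (commitment has no value) $\mathcal E$ is a dense subset of $\mathcal C$.*

*(T1:2) (bounded regret) In some equilibrium, regret is below $8(\log K)/c$ dollars under every hypothesis and at every date.*

*(T1:3) (convergence of spread lines) In every equilibrium and under every hypothesis $i$, almost surely $s_t\to m_i$ and the informed bettor bets finitely often.*

By (T1:1), the infimum of worst-case regret is the same with and without commitment, and so is the infimum of Bayesian regret. In the equilibria we construct, both bets have positive probability under every type after every history. Bayes' rule therefore determines all beliefs.

This last property is the main difficulty. A committed policy may let an honest bet reveal the bettor's type. An uncommitted market maker would act on that revelation, and other types would then imitate the bet. We must keep every type willing to produce either bet forever, at almost no cost.

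### 3.2. Preliminaries

Fix a type and a line with $y=y_i(s)$. If the two bets lead to continuation profits $v=(v_+,v_-)$, the bettor's value is
$$B(y;v)=\max\Big\{y-\gamma+v_+,\ \ -y-\gamma+v_-,\ \ \tfrac{1+y}2v_++\tfrac{1-y}2v_-\Big\}.$$
Call $v$ *open* if waiting attains the maximum or both bets do. In that case some optimal mixture gives both bets positive probability. We prove the next lemma in Appendix A.

**LEMMA 2.** *(one-stage analysis)*

*(a) If $y^2>\gamma$, waiting is never optimal, and $v$ is open with value $w$ if and only if $v_d=w-dy+\gamma$.*

*(b) If $y^2\le\gamma$, then $v$ is open with value $w$ if and only if $v_d=w-\beta(d-y)$ for some $\beta\in\big[\frac{y-\gamma}{1-y},\frac{y+\gamma}{1+y}\big]$. This interval contains $y$. Waiting is then optimal, as is the bet $+1$ at the left endpoint and the bet $-1$ at the right endpoint.*

*(c) Any $v$ can be raised to an open pair without changing its value or the continuation after any bet that an optimal action can produce. Optimal actions remain optimal.*

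*(d) An open pair with value $w$ satisfies $|v_d-w|\le2$ and $|v_+-v_-|\le2$. The quantity $\frac12(v_++v_-)-w$ equals $\gamma$ in case (a) and is at least $-\gamma/3$ in case (b). If $v_+<v_-$ then $y>-\gamma$, and if $v_+>v_-$ then $y<\gamma$.*

**DEFINITION 2.** A *plan* consists of a policy $\pi$, strategies $\xi_i$, and *promises* $W(h)\in[0,\infty)^K$, all functions of the bet history, such that for all $i$ and $h$:

1. $W_i(h)=B\big(y_i(\pi(h));W_i(h,+),W_i(h,-)\big)$, and $\xi_i(h)$ is an optimal mixture giving both bets positive probability;
2. starting from $h$, we have $\mathbb E_iW_i(h_T)\to0$, and expected total friction is finite;
3. after some fixed date, every period has nonnegative conditional expected regret under every hypothesis.

By condition 1, cumulative profit plus $W_i$ is a supermartingale under any strategy and a martingale under $\xi_i$. Hence $\xi_i$ is a best response from every $h$, with profit exactly $W_i(h)$. By (2.1), continuation regret is finite and nonnegative.

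### 3.3. The Payout Policy

Let $\mathcal W_0=\{W:\sum_ie^{-\gamma W_i}\le1\}$. The *payout policy* starts from some $W\in\mathcal W_0$ and, after a bet $d$ at line $s$, updates
$$W_i\leftarrow W_i-d\,y_i(s)+\varphi_i(s).\tag{3.1}$$
It always posts **the lowest line at which a positive bet leaves $W$ in $\mathcal W_0$.**

Type $i$ waits when the line is in $\mathcal Q_i$. Otherwise he bets honestly, on the sign of $y_i(s)$, with probability $3/4$ and bluffs with probability $1/4$.

**PROPOSITION 1.** *(exact delivery) For every $W\in\mathcal W_0$, these rules form a plan with $V_i=W_i$ and $\Delta_i\le C_0W_i$, where $C_0=2+512\gamma^{-7}$.*

The proof is in Appendix B. The policy is generous on purpose. The bettor is willing to bluff only if his promise is paid in full, so slack in the constraint must be given away. Note that the bound has no additive constant: a type with a small promise causes little regret.

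### 3.4. From Committed Policies to Equilibria

**PROPOSITION 2.** *(replication) Every point of $\mathcal C$ is a limit of outcomes of plans.*

The idea is to follow the committed policy for a long time, raising promises after bets that a type would not have made, and then switch to the payout policy. The promises at the switch need not lie in $\mathcal W_0$. We show that any small bonus suffices to steer them there in boundedly many periods, whatever the bettor does. The proof is in Appendix C.

**PROPOSITION 3.** *(enforcement) Every plan is the on-path behavior of an equilibrium.*

The bettor punishes a deviation by crowding out myopic bettors while leaking his information slowly. The next lemma shows that no choice of lines avoids the resulting loss. Both results are proved in Appendix D. Let $\zeta=\min_s\sum_iy_i(s)^2>0$.

**LEMMA 3.** *(slow revelation) Suppose that, over finitely many consecutive periods, the bet has conditional mean $\theta_t\,y_i(s_t)$ under each hypothesis $i$. Here the $\theta_t\in[0,1)$ are constants with $\prod_t(1-\theta_t^2)\ge1/2$. Then, for every strategy of the market maker, expected regret over these periods is at least $\zeta\sum_t\theta_t/(2K^2)$ under some hypothesis.*

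Finally we need one good committed policy. For $\eta\in(0,1/2]$, the *tempered policy* keeps positive weights $q_i$ that sum to one. It posts the unique line with $\sum_iq_i\,y_i(s)=0$ and updates
$$q_i\leftarrow q_i\big(1+\eta\,d\,y_i(s)\big).$$
The update preserves the sum of the weights. Let $M_i(t)=-\eta^{-1}\log q_i(t)\ge0$, where $q_i(t)$ is the weight before period $t$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every strategy of the bettor satisfies
$$\Delta_i(T)+\mathbb E_iM_i(T+1)\le M_i(1)+\frac{\eta}{\gamma}S_i(T).\tag{3.2}$$

**PROPOSITION 4.** *For every $c\in(0,1)$, the tempered policy with uniform initial weights and $\eta=\gamma/2$ admits best responses. Each of them gives $\Delta_i\le4(\log K)/\gamma$.*

The proof is in Appendix B. As a by-product, this contradicts the conjecture in Section 6 of BFKS that no policy has bounded regret.

*Proof of Theorem 1.* An equilibrium induces a policy and best responses with finite regret, so $\mathcal E\subseteq\mathcal C$. Propositions 2 and 3 give density.

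In dollars, the bound of Proposition 4 is $2(2-c)^2(\log K)/c<8(\log K)/c$. By density, some equilibrium has every $\Delta_i$ below the latter amount. Moreover $\Delta_i(T)\le V_i+S_i=\Delta_i$ for all $T$, which proves (T1:2).

Finally, $S_i\le\Delta_i<\infty$ in any equilibrium, so Lemma 1 gives (T1:3). ∎

### 3.5. On the Necessity of Bluffing

**THEOREM 2.** *Let $K=2$, and suppose Assumptions 1 and 2 hold. In every equilibrium, each type bets against his information with positive probability at arbitrarily late dates.*

*Proof.* Let the types be $i$ and $j$. We first claim that every history with positive probability under $j$ has positive probability under $i$. Otherwise, at some history the market maker is certain of $j$. Posting $m_j$ forever gives her zero regret, so by (2.1) type $j$'s continuation friction is zero. He therefore waits, and by induction the line stays at $m_j$ after every further sequence of bets. Type $i$ could then earn $|y_i(m_j)|-\gamma>0$ in every period, contradicting the finiteness of his best response.

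By Lemma 1, there are arbitrarily late histories, of positive probability under $j$, at which the line is in $\mathcal Q_j$ and type $j$ may wait. Both bets then have positive probability under $j$, and hence under $i$. By Lemma 2(a), type $i$ does not wait there. He must therefore place both bets with positive probability. ∎

### 3.6. Discussion

**The order $1/c$ is optimal.** Fix the distributions. Let the bettor place all of the first $n$ bets, with $\theta_t=(2n)^{-1/2}$. By Lemma 3, some type earns at least $\zeta\sqrt{n/2}/(2K^2)-\gamma n$. For a suitable $n$ of order $\gamma^{-2}$, this is of order $1/\gamma$. Regret is at least his best-response profit, with or without commitment.

**Some equilibria are bad.** Apply Propositions 1 and 3 to $W=x\mathbf 1$ with $x$ large. The result is an equilibrium with regret at least $x$ under every hypothesis.

**Long finite horizons.** Fix one of our equilibria and $\delta>0$. For all large $T$, its truncation is a $\delta$-Nash equilibrium of the $T$-period game, with $\delta$ measured in total payoff (Appendix D, Step 4).

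## 4. Bounding Regret in Every Equilibrium with a Small Reputation

### 4.1. Preliminaries

Now let the market last $T$ periods. With probability $\varepsilon\in(0,1)$, independently of the hypothesis, the market maker is an automaton that follows a given policy. Otherwise she is strategic and minimizes her expected regret. The bettor does not know which she is. Both players may randomize.

We use two automata. The first is the tempered policy with initial weights $p$. The second, the *refreshed policy*, adds one step to it. In the period when $Y_i(t)=\sum_{u\le t}y_i(s_u)^2$ first reaches or passes an integer $n\ge1$, it adds $p_i/(n(n+1))$ to the updated weight $q_i$. Weights are not renormalized, and their sum never exceeds 2.

### 4.2. Performance of All Equilibria

Let $\Delta$ be the $T$-period regret, averaged over the hypothesis and the market maker's type. Write $H=H(p)\le\log K$ and $J=1+\lfloor\log_2(1/\varepsilon)\rfloor$.

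**THEOREM 3.** *Under Assumption 1, for every $c\in(0,1)$, every $T$, and every Nash equilibrium, we have the following:*

*(T3:1) (tempered automaton) If $\eta=\varepsilon\gamma/2$, then $\Delta\le 4H/(\varepsilon\gamma)$.*

*(T3:2) (refreshed automaton) If $\eta=\gamma/(4J)$, then*
$$\Delta\le\frac{16J}{\gamma}\Big(H+8\log\frac{4J}{\gamma}\Big).$$

*(T3:3) (mispricing) In both cases, $\sum_ip_i\,\mathbb E_i\sum_{t\le T}y_i(s_t)^2\le\Delta/\gamma$.*

*The bounds in (T3:1) and (T3:2) also hold for the strategic market maker's own regret.*

The proof also applies if lines are restricted to any finite set containing those the automaton can post. That game is finite, so it has equilibria. We do not address existence when every line in $\mathcal S$ is allowed.

### 4.3. On the Bettor's Willingness to Resist (Theorem 3)

The strategic market maker can imitate the automaton. The obstacle is that the bettor need not best respond to it. He may keep betting at a loss in the hope that she will give in. But she concedes only if conceding costs no more than continued imitation, and this limits what he can hope to gain.

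Let $\mathbb E^*$ denote expectation, including over $i$, when the automaton faces the bettor's equilibrium strategy. Let $\mathcal F_t$ be generated by $d_1,\dots,d_{t-1}$, and put
$$\rho_t=d_t\,y_i(s_t),\qquad G_t=\mathbb E^*\Big[\sum_{u=t}^T\rho_u\,\Big|\,\mathcal F_t\Big].$$
Along a given bet sequence, let $\Lambda_t$ be the probability that the market maker agrees with the automaton in periods $1,\dots,t$. It is $\mathcal F_t$-measurable, nonincreasing in $t$, and at least $\varepsilon$.

**LEMMA 4.** *(cost of resistance) In every Nash equilibrium, for every $t$,*
$$\mathbb E^*\Big[\sum_{u=t}^T\Lambda_uk_u\,\Big|\,\mathcal F_t\Big]\le\Lambda_tG_t\quad\text{almost surely.}$$

*Proof.* Condition on the first $u-1$ bets and on the market maker first departing from the automaton in period $u$. She is then strategic. Her choice conveys nothing about the hypothesis or the bettor's past actions, so imitating from $u$ on would cost her $G_u$. By optimality, her expected regret from $u$ on is at most $G_u$. Friction is nonnegative, so the bettor's expected profit from $u$ on is also at most $G_u$.

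Now condition on the first $t-1$ bets and on agreement through period $t$. Every type can wait from then on, so the bettor's expected remaining profit is nonnegative. Splitting it by the date of first departure gives
$$0\le\mathbb E^*\Big[\sum_{u\ge t}\Lambda_u(\rho_u-k_u)+\sum_{u>t}(\Lambda_{u-1}-\Lambda_u)G_u\,\Big|\,\mathcal F_t\Big].$$
By the tower property, the second sum may be replaced by $\sum_{v>t}(\Lambda_t-\Lambda_v)\rho_v$. Every $\rho_v$ with $v\ge t$ then has total coefficient $\Lambda_t$. ∎

*Proof of Theorem 3.* The automaton's regret is $G_1$. The strategic market maker's regret is at most $G_1$, because she can imitate. Let $S^*=\mathbb E^*\sum_tk_t$.

Lemma 4 at $t=1$ gives $\varepsilon S^*\le G_1$. For the tempered automaton, (3.2) then gives $G_1\le H/\eta+G_1/2$, which is (T3:1). Appendix E proves (T3:2) by applying Lemma 4 each time $\Lambda_t$ halves. Statement (T3:3) follows from (2.1), since equilibrium profits are nonnegative. ∎

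## 5. Concluding Remarks

With a small commission and an open horizon, manipulation by an informed bettor does not make commitment necessary. Equilibria approximate every committed outcome with finite regret, although with two hypotheses they must tolerate bluffing to do so. What commitment provides is protection from bad equilibria, and a small reputation for running an algorithm already keeps regret bounded in all of them.

Three questions remain open:

- Does Theorem 1 have an exact counterpart, without reputation, under discounting or a finite horizon?
- What happens for commissions too large for Assumption 2?
- Is the dependence on $\varepsilon$ in (T3:2) necessary?

## Appendix A: One-stage Analysis (Lemma 2)

Let $b_+,b_-,b_0$ be the three terms in $B(y;v)$. Then
$$\tfrac{1+y}2\,b_++\tfrac{1-y}2\,b_-=b_0+y^2-\gamma.$$

(a) If $y^2>\gamma$, then $\max\{b_+,b_-\}>b_0$. Openness therefore means $b_+=b_-=w$.

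(b) If $y^2\le\gamma$, then $b_+=b_-=w$ forces $b_0\ge w$. Openness therefore means $b_0=w\ge b_\pm$. The equality says that $v_d=w-\beta(d-y)$ with $\beta=(v_--v_+)/2$. The inequalities $b_+\le w$ and $b_-\le w$ are the lower and upper bounds on $\beta$. At $\beta=y$, both reduce to $y^2\le\gamma$.

(c) If $v$ is not open, the only optimal action is a bet $d$. Raise $v_{-d}$ until a second action ties.

(d) In case (a) the claims are immediate. In case (b), $|y|\le1/4$ and $|\beta-y|\le(\gamma-y^2)/(1-|y|)\le4\gamma/3$. Thus $|\beta|\le1/3$ and $\frac12(v_++v_-)-w=\beta y\ge-\gamma/3$. Finally, $\beta>0$ requires $y+\gamma>0$, and $\beta<0$ requires $y-\gamma<0$. ∎

## Appendix B: On the Payout and Tempered Policies (Propositions 1 and 4)

### B.1. Proof of Proposition 1

Write $w_j=e^{-\gamma W_j}$ and $z=1-\sum_jw_j$. The sum of the $w_j$ after a bet $d$ at line $s$ is
$$\Psi_d(s)=\sum_jw_j\,e^{\gamma(d\,y_j(s)-\varphi_j(s))}.$$

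**Step 1: the policy is well defined.** Every $y_j(s_H)$ is negative, so $\Psi_+(s_H)\le1$. By continuity there is a lowest line $s$ with $\Psi_+(s)\le1$. If $s=s_L$, every $y_j(s)$ is positive, so $\Psi_-(s)\le1$ as well.

Otherwise $\Psi_+(s)=1$. Since $\cosh(\gamma y_j)\le e^{\gamma^2y_j^2/2}\le e^{\gamma\varphi_j/2}$, and $e^{-x}\le1-x/2$ on $[0,1]$,
$$\Psi_+(s)+\Psi_-(s)\le2(1-z)-\frac\gamma2\sum_jw_j\varphi_j(s).$$
The two possible next values of $z$ therefore satisfy
$$z^+=0,\qquad z^-\ge2z+\frac\gamma2\sum_jw_j\varphi_j(s).\tag{B.1}$$
Hence $W$ stays in $\mathcal W_0$, and in particular $W\ge0$. By Lemma 2, with $\beta=y$ in the quiet zone, the update (3.1) satisfies condition 1 of Definition 2. Condition 3 is immediate.

**Step 2: active periods.** Fix $i$, and let $W_i$ denote his initial promise. Outside $\mathcal Q_i$, he earns $|y_i|/2-\gamma\ge\gamma$ per period in expectation. Cumulative profit plus the promise is a martingale. So his expected promise never exceeds $W_i$, and the number $A$ of periods outside $\mathcal Q_i$ satisfies $\mathbb E_iA\le W_i/\gamma$.

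**Step 3: quiet periods.** Suppose that $s\in\mathcal Q_i$. Put $r=\sum_{j\ne i}w_j$ and $x=1-w_i=z+r$. By Assumption 2, $s\ne s_L$ and $\varphi_j(s)=\gamma$ for $j\ne i$. A negative bet has probability at least $3/8$. By (B.1), the expected increase of $z^2$ is at least
$$\tfrac38\big(2z+\gamma^2r/2\big)^2-z^2\ \ge\ \tfrac12z^2+\tfrac3{32}\gamma^4r^2\ \ge\ \frac{\gamma^4x^2}{32}.$$
In any other period, $z^2$ falls by at most 1. Also $z^2\le x$, and $x$ is at most $\gamma$ times type $i$'s current promise. Summing over periods gives
$$\mathbb E_i\sum_{t:\,s_t\in\mathcal Q_i}x_t^2\le\frac{32}{\gamma^4}\big(\gamma W_i+\mathbb E_iA\big)\le\frac{64\,W_i}{\gamma^5}.\tag{B.2}$$

The promise stays nonnegative after either bet, so in a quiet period it is at least $|y_i|-y_i^2\ge\frac34|y_i|$. Hence $x\ge\frac38\gamma|y_i|$, and $y_i^2\le8x^2/\gamma^2$. It follows that
$$S_i\le\gamma\,\mathbb E_iA+512\gamma^{-7}W_i\le(1+512\gamma^{-7})W_i.$$

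**Step 4: the promise is paid.** By (B.2) and $A<\infty$, we have $x_t\to0$ almost surely, so type $i$'s promise tends to zero. By Lemma 1(b), it does so in $L^1$. The same argument applies from every history, which gives condition 2. Finally, $\Delta_i=W_i+S_i\le C_0W_i$. ∎

### B.2. Values of a Policy

For a policy $\pi$ and a bet history $h$, let $U_i(h)\ge0$ be the supremum of type $i$'s expected continuation profit over all strategies and finite horizons. The finite-horizon values increase with the horizon. Passing to the limit in their recursion gives
$$U_i(h)=B\big(y_i(\pi(h));U_i(h,+),U_i(h,-)\big).$$
In particular, if $U_i(\emptyset)$ is finite then every $U_i(h)$ is finite. In that case every strategy satisfies
$$V_i(T)=U_i(\emptyset)-\mathbb E_iU_i(h_T)-\mathbb E_i\sum_{t\le T}\mathrm{gap}_t,\tag{B.3}$$
where $\mathrm{gap}_t\ge0$ is the shortfall of $a_t$ from the maximum in $B$. A strategy is thus a best response if and only if all gaps vanish almost surely and $\mathbb E_iU_i(h_T)\to0$.

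### B.3. Proof of Proposition 4

With $\eta=\gamma/2$, inequality (3.2) reads
$$V_i(T)+\tfrac12S_i(T)+\mathbb E_iM_i(T+1)\le M_i(1).\tag{B.4}$$
Applied from an arbitrary history, it shows that $U_i(h_T)\le M_i(T+1)$. Take a strategy with zero gaps. By (B.3) and (B.4), $U_i(\emptyset)+S_i(T)/2\le M_i(1)$. Hence $S_i<\infty$, and $s_t\to m_i$ almost surely.

Subtracting the equations that define $s_t$ and $s_{t+1}$ gives
$$\sum_jq_j(t)\big[y_j(s_{t+1})-y_j(s_t)\big]+\eta\,d_t\sum_jq_j(t)\,y_j(s_t)\,y_j(s_{t+1})=0.$$
Therefore $\sum_jq_j(t)\,y_j(m_i)^2\to0$. The medians are distinct, so $q_i(t)\to1$ and $M_i(t)\to0$. By Lemma 1(b), this convergence holds in $L^1$. Thus $\mathbb E_iU_i(h_T)\to0$, and the strategy is a best response.

For any best response, (B.4) gives $\Delta_i\le2V_i+S_i\le2M_i(1)=4(\log K)/\gamma$. ∎

## Appendix C: On the Replication of Committed Outcomes (Proposition 2)

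Let $\mathcal V$ be the set of real vectors that dominate $U(\emptyset)$ for some policy. Given $W\in\mathcal V$, add $W-U(\emptyset)$ to that policy's continuation values and apply Lemma 2(c) to each type. This yields a line $s(W)$ and *successors* $W^\pm\in\mathcal V$, such that each pair $(W_i^+,W_i^-)$ is open with value $W_i$. Fix one such choice for each $W$.

Define recursively
$$\mathcal W_{n+1}=\big\{W:\ \text{for some }s\in\mathcal S\text{ and }X^\pm\in\mathcal W_n,\ \ W_i\ge B(y_i(s);X_i^+,X_i^-)\ \text{for all }i\big\}.$$
These sets are upward closed. They increase with $n$, because $\mathcal W_0\subseteq\mathcal W_1$ by Step 1 of Appendix B.1.

By translating and raising continuations as above, each $W\in\mathcal W_n$ is the initial promise of a plan that reaches the payout policy after $n$ periods. Promises move by at most 2 per period, so this plan has
$$\Delta_i\le n+C_0(W_i+2n).\tag{C.1}$$

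**LEMMA C.1.** *For every $\delta>0$, there is an $n$ such that $\mathcal V+\delta\mathbf 1\subseteq\mathcal W_n$.*

*Proof.* For $W\in\mathcal V$, let $D_n(W)=\inf\{D\ge0:W+D\mathbf 1\in\mathcal W_n\}$. This is nonincreasing in $n$ and in $W$, and it is at most $\bar D=(\log K)/\gamma$. Let $A_n=\sup_{W\in\mathcal V}D_n(W)$. It suffices to show that $A_n\to0$.

**Step 1: moving the line shares slack between the two bets.** We claim that, for some constant $\alpha\in(0,1)$,
$$D_{n+1}(W)\le(1-\alpha)\max_dD_n(W^d)+\alpha\min_dD_n(W^d).\tag{C.2}$$
By Assumption 1, there are positive constants with $\underline f\le-y_i'\le\bar f$ and $(1-|y_i|)/2\ge\kappa$ on $\mathcal S$, for all $i$. Set
$$b=\min\Big\{\frac{\kappa}{2\bar f},\ \frac{\sqrt\gamma-\gamma}{\bar f\,\bar D}\Big\},\qquad\alpha=\underline f\,b\le\frac\kappa2.$$

Write $s=s(W)$ and $D_\pm=D_n(W^\pm)$. If $D_+=D_-$, the line $s$ proves (C.2). Suppose that $g=D_+-D_->0$. The opposite case is symmetric.

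By monotonicity of $D_n$, some type $j$ has $W_j^+<W_j^-$. Lemma 2(d) then gives $y_j(s)>-\gamma$, whereas $y_j(s_H)<-\sqrt\gamma$. Hence the line $s'=s+bg$ lies in $\mathcal S$. Passing from $s$ to $s'$ lowers each $y_i$ by an amount in $[\alpha g,\kappa g/2]$.

Use the line $s'$ with continuations $W^\pm+D_\pm\mathbf 1$. Type $i$'s actions have the following values:

- Betting $+1$ yields at most $W_i+D_+-\alpha g$.
- Betting $-1$ yields at most $W_i+D_+-g+\kappa g/2$.
- Waiting yields at most $W_i+D_+-\kappa g+\kappa g/2$. Here we use $|W_i^+-W_i^-|\le2$ and that a negative bet has probability at least $\kappa$.

All three are at most $W_i+D_+-\alpha g$. Adding an arbitrarily small constant to both continuations places them in $\mathcal W_n$, which proves (C.2).

**Step 2: some bet sequence creates slack.** Starting from $W\in\mathcal V$, follow successors according to $\ell$ fair coin flips. At each line, at most one type is in his quiet zone. By Lemma 2(d), for $i\ne j$ the sum $W_i+W_j$ has increments bounded by 4, with conditional mean at least $2\gamma/3$. By Chebyshev's inequality, it ends below $\gamma\ell/3$ with probability at most $144/(\gamma^2\ell)$.

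For $\ell>72K^2/\gamma^2$, a union bound gives a sequence ending at a vector $W'$ with all but at most one coordinate at least $\gamma\ell/6$. Given $\delta'>0$, take $\ell$ so large that also $e^{-\gamma\delta'}+Ke^{-\gamma^2\ell/6}\le1$. Then $D_0(W')\le\delta'$. This $\ell$ does not depend on $W$.

**Step 3: contraction.** By (C.2), $D_{n+1}(W)\le(1-\alpha)A_n+\alpha D_n(W^d)$ for either $d$. Iterating along the sequence from Step 2 gives
$$A_{n+\ell}\le(1-\alpha^\ell)A_n+\alpha^\ell\delta'.$$
Thus $\lim_nA_n\le\delta'$, and $\delta'$ is arbitrary. ∎

*Proof of Proposition 2.* Let $(\pi,\xi)$ generate $(V_i,\Delta_i)_i\in\mathcal C$, and fix $\delta>0$. Replacing $\xi_i$ by its conditional action probabilities given the bet history changes no payoff. We may therefore assume that it depends only on that history.

**Step 1: promises.** Set $W(\emptyset)=U(\emptyset)+\delta\mathbf 1$. Given $W(h)$, add $W(h)-U(h)$ to $U(h,\pm)$ and apply Lemma 2(c) to obtain $W(h,\pm)$. Then $W(h)\ge U(h)+\delta\mathbf 1$ for all $h$. By Lemma C.1, all these vectors lie in a single $\mathcal W_n$.

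By (B.3), $\xi_i$ uses optimal actions along its own paths. Lemma 2(c) then shows that these actions remain optimal for $W_i$, and that $W_i=U_i+\delta$ along these paths.

**Step 2: the promises enter $\mathcal W_0$.** Consider play under $(\pi,\xi_i)$. By Lemma 1, almost surely the bettor eventually waits and $s_t\to m_i$. So for $j\ne i$, the increments of $W_j$ eventually equal $\gamma-d_t\,y_j(s_t)$. The mean of $d_t$, given the past and $a_t$, tends to zero. The strong law for bounded martingale differences gives $W_j(h_N)/N\to\gamma$. Since $W_i\ge\delta$, we obtain $\mathbb P_i\big(W(h_N)\notin\mathcal W_0\big)\to0$.

**Step 3: the plan.** Follow $\pi$ for $N$ periods. Then start the payout policy if $W(h_N)\in\mathcal W_0$, and the plan behind (C.1) otherwise.

During the first $N$ periods, at histories on his original paths, type $i$ uses $\xi_i$ with probability $1-\nu$. With the remaining probability, and at all other histories, he uses an optimal mixture that gives both bets positive probability. This is a plan, and type $i$ earns exactly $V_i+\delta$.

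As $\nu\to0$, its regret tends to $\Delta_i(N)+\mathbb E_i\Gamma(h_N)$. Here the expectation is under $(\pi,\xi_i)$, and the continuation regret $\Gamma$ satisfies
$$0\le\Gamma(h_N)\le C_0\big(U_i(h_N)+\delta\big)+n(1+2C_0)\,\mathbb I\{W(h_N)\notin\mathcal W_0\}.$$
By (B.3) and Step 2, $\limsup_N\mathbb E_i\Gamma(h_N)\le C_0\delta$. For large $N$ and then small $\nu$, the regret is within $(C_0+1)\delta$ of $\Delta_i$ for every $i$. ∎

## Appendix D: On Enforcement (Lemma 3 and Proposition 3)

*Proof of Lemma 3.* Let $\mathbb E^0$ refer to the same strategy of the market maker facing fair coin flips. The likelihood ratio of hypothesis $i$ is $L_i=\prod_t(1+\theta_td_t\,y_i(s_t))$. Conditioning period by period gives
$$\mathbb E^0[1/L_i]\le\prod_t(1-\theta_t^2)^{-1}\le2.$$

Expected regret under $i$ equals $\mathbb E_iR_i$, where $R_i=\sum_t\theta_t\,y_i(s_t)^2$. On every path, $\sum_i\sqrt{R_i}\ge(\zeta\sum_t\theta_t)^{1/2}$. Hence some $i$ has $\mathbb E^0\sqrt{R_i}\ge(\zeta\sum_t\theta_t)^{1/2}/K$. The Cauchy–Schwarz inequality gives
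$$\big(\mathbb E^0\sqrt{R_i}\big)^2\le\mathbb E_i[R_i]\;\mathbb E^0[1/L_i]\le2\,\mathbb E_iR_i.\qquad∎$$

*Proof of Proposition 3.* **Step 1: strategies.** Play follows the given plan until the market maker *departs*, that is, posts a line other than the prescribed one.

In a *penalty period* $t$, whatever the posted line $s$, type $i$ makes the bet have mean $y_i(s)/(t+1)$. He does so as follows:

- If $s\notin\mathcal Q_i$, he mixes the two bets, and his promise moves as in Lemma 2(a).
- If $s\in\mathcal Q_i$ and $y_i(s)\ne0$, he mixes waiting with the bet $-\operatorname{sign}y_i(s)$. His promise moves as in Lemma 2(b), with $\beta$ at the endpoint that makes this bet optimal.
- If $y_i(s)=0$, he waits, and $\beta=0$.

Suppose that the market maker departs in period $t$ after history $h$, whether or not she has departed before. Let $R(h)$ be her expected continuation regret under $\mu(h)$ had she complied from $t$ on. Choose the least $n\ge1$ that covers all penalty periods still outstanding and satisfies
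$$\min_i\mu_i(h)\cdot\frac{\zeta}{2K^2}\sum_{u=t}^{t+n-1}\frac1{u+1}\ \ge\ R(h).\tag{D.1}$$
Reset the promises to $(2n+\bar D)\mathbf 1$, where $\bar D=(\log K)/\gamma$. Periods $t,\dots,t+n-1$ are penalty periods, with prescribed line $s_L$ after the first. Promises move by at most 2 per period, so they end in $\mathcal W_0$. The payout policy then takes over.

Both bets always have positive probability under every type, so Bayes' rule defines $\mu$ and gives it full support. Every compliant continuation is a plan, so $R(h)$ is finite and $n$ exists. The definition is not circular, because $R(h)$ does not involve later departures.

**Step 2: the bettor's incentives.** After any history and current line, he expects compliance. He therefore faces a plan, in which his strategy is a best response.

**Step 3: the market maker's incentives.** After a departure, every period has nonnegative conditional expected regret under every hypothesis, whatever she does. Scheduled penalty periods are never cancelled. Since $\prod_{u\ge1}(1-(u+1)^{-2})=1/2$, Lemma 3 and (D.1) show that a departure after $h$ costs her at least $R(h)$ under every continuation strategy.

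Now take any strategy from a history $h$. Let $\tau$ be its first departure, and let $g_t$ be the expected regret in period $t$ given the public history and $s_t$. The $g_t$ are bounded, and they are nonnegative after a fixed date. Total expected regret therefore converges in $(-\infty,\infty]$, and it is at least
$$\mathbb E\Big[\sum_{t<\tau}g_t+\mathbb I\{\tau<\infty\}R(h_{\tau-1})\Big]=R(h).$$
The equality is the tower property for compliant play. This proves the proposition. ∎

**Step 4: truncation (Section 3.6).** The bettor's gain from deviating in the $T$-period game is at most $V_i-V_i(T)$, which tends to zero.

For the market maker, choose $T_0$ beyond the date in condition 3 of Definition 2, so that her compliant regret after $T_0$ is at most $\delta$. There are finitely many compliant histories up to $T_0$, and the penalty length does not depend on which line she departs to. For large $T$, the penalty for every first departure by $T_0$ is therefore completed by $T$. As in Step 3, any strategy then has $T$-period regret at least the compliant regret through $T_0$. Her gain is at most $\delta$. ∎

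## Appendix E: On the Refreshed Automaton (Theorem 3)

Consider stopping times $\tau\le T+1$ with $\{\tau=t\}\in\mathcal F_t$. Let $\bar G\ge0$ be the maximum of $\mathbb E^*\sum_{t\ge\tau}\rho_t$ over them, and let $Z=S^*/\gamma$. Since $G_1\le\bar G$, it suffices to bound $\bar G$.

**Step 1: friction.** Because $\Lambda_t\ge\varepsilon>2^{-J}$, each period belongs to one of the levels $2^{-j-1}<\Lambda_t\le2^{-j}$, for $j=0,\dots,J-1$. Apply Lemma 4 at the first period $\tau_j$ of level $j$, and divide by $\Lambda_{\tau_j}$. Within that level $\Lambda_u/\Lambda_{\tau_j}\ge1/2$, so its expected friction is at most $2\bar G$. Hence
$$Z\le\frac{2J\bar G}{\gamma}=\frac{\bar G}{2\eta}.\tag{E.1}$$

**Step 2: regret after a stopping time.** Fix $\tau$ and the hypothesis $i$. Let $\tau'\ge\tau$ be the first period in which $q_i$ is refreshed, and set $\tau'=T$ if there is none. Then $\sum_{t=\tau}^{\tau'}y_i(s_t)^2\le2$, and the event $\{\tau\le t\le\tau'\}$ is determined before bet $t$.

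Given the past and $a_t$, the mean of $\rho_t$ is $y_i(s_t)^2$ if the bettor waits, and at most $|y_i(s_t)|$ if he bets. Since $\eta\le1/4$, both are at most $y_i(s_t)^2/(4\eta)+\eta k_t/\gamma$. Therefore
$$\mathbb E^*\sum_{t=\tau}^{\tau'}\rho_t\le\frac1{2\eta}+\frac\eta\gamma\,\mathbb E^*\sum_{t=\tau}^{\tau'}k_t.$$

After a refresh, $q_i\ge p_i/(1+Y_i(T))^2$. Later refreshes only increase $q_i$, which never exceeds 2. Using $\log(1+x)\ge x-x^2$, we have on every path
$$\sum_{t>\tau'}\rho_t\le\frac\eta\gamma\sum_{t>\tau'}k_t+\frac1\eta\log\frac{2(1+Y_i(T))^2}{p_i}.$$
Add the two bounds, and apply Jensen's inequality with $\mathbb E^*Y_i(T)\le Z$. This gives
$$\bar G\le\eta Z+\frac{H+2+2\log(1+Z)}{\eta}.\tag{E.2}$$

**Step 3: solving the inequalities.** Let $x=\eta\bar G$. By (E.1), $\eta Z\le\bar G/2$ and $1+Z\le(1+x)/\eta^2$. So (E.2) yields
$$x\le2H+4+4\log(1+x)+8\log(1/\eta).$$
Since $4\log(1+x)\le x/2+5$ and $\log(1/\eta)\ge\log4$, we obtain
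$$x\le4H+18+16\log(1/\eta)\le4H+32\log(1/\eta).$$
Dividing by $\eta=\gamma/(4J)$ proves (T3:2). ∎
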